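# A Relaxed Self-Adaptive Projection Algorithm for the Multiple-Sets Split Equality Problem with Unbounded Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step size in Che and Chen's algorithm for the multiple-sets split equality problem does not involve the norms of the operators $A$ and $B$, but their convergence proof needs these norms to be finite. In this article we allow unbounded operators. We assume that $(x,y)\mapsto Ax-By$ has a closure $G$, that the constraint functions are convex and bounded on bounded sets, and that approximate subgradients are available in a subspace $D$ invariant under $G^*G$. First, we give a relaxed self-adaptive algorithm that uses only forward applications of $G$ and $G^*$. It converges strongly to the nearest solution, for every consistent problem and every starting point in $D$, if and only if a certain moment problem is determinate for each vector of $D$. The same condition is necessary for every method of Krylov type. Second, if the norm of $G$ is at most $a_n$ on a subspace containing everything reachable in $n$ steps, we bound the residual by a multiple of $(\sum_{n\le k}1/a_n)^{-1}$. This is optimal for Krylov methods up to an absolute constant. Finally, we show that the convergence theorem covers first-order differential operators with real-analytic coefficients on a torus, for which the earlier algorithm can fail.

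## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A$ and $B$ be linear operators from $H_1$ and $H_2$ into $H_3$. Given convex level sets $C_i=\{x: c_i(x)\le0\}$ and $Q_j=\{y: q_j(y)\le0\}$, the multiple-sets split equality problem (MSSEP) asks for

$$x\in\bigcap_{i=1}^tC_i,\qquad y\in\bigcap_{j=1}^rQ_j,\qquad Ax=By. \tag{1}$$

The case $B=I$ is the multiple-sets split feasibility problem of Censor et al. [1], and the case $t=r=1$ is Moudafi's split equality problem [2]. Relaxed algorithms, following Fukushima [3], replace each level set by a half-space built from a subgradient.

Write $z=(x,y)$, and let $C_{i,k}$ and $Q_{j,k}$ be these half-spaces at the $k$th iterate. For positive weights $\alpha_i,\beta_j$ with sum one, put

$$p_k(z)=\tfrac12\sum_i\alpha_i\,d(x,C_{i,k})^2+\tfrac12\sum_j\beta_j\,d(y,Q_{j,k})^2+\tfrac12\|Ax-By\|^2 .$$

Che and Chen [4] studied the iteration

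$$z_{k+1}=\gamma_kz_k+(1-\gamma_k)P_\Omega\big(z_k-\lambda_k\nabla p_k(z_k)\big),\qquad \lambda_k=\frac{4\sigma_k\,p_k(z_k)}{\|\nabla p_k(z_k)\|^2}, \tag{2}$$

where $\Omega=\Omega_1\times\Omega_2$ is a simple closed convex set. Their main theorem [4, Theorem 7] assumes that $A,B$ are bounded, that a solution exists in $\Omega$, and that

$$\gamma_k\to0,\qquad \sum_k\gamma_k=\infty,\qquad \sigma_k\in[M_1,M_2]\subset(0,1). \tag{3}$$

Its proof yields weak convergence to a solution. Related step sizes appear in [5, 6].

More is known for bounded operators. Strong convergence can be obtained by modified gradient projection [7] or by Haugazeau's construction [8]. Rates under regularity assumptions are proved in [9, 10]. Accelerated level methods [11, 12] attain optimal rates for convex problems without knowledge of smoothness constants.

The algorithms for (1) just cited all assume bounded operators. In [4] this assumption gives the estimate $\lambda_k\ge\sigma_k/\max\{1,\|A\|^2+\|B\|^2\}$. It excludes constraints on derivatives in $L^2$, such as $\nabla x=y$ with $|y|\le1$. One can make the operators bounded by passing to graph norms, but each application of an adjoint then requires the solution of an operator equation.

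The closest work we know on forward methods for unbounded operators is that of Caruso and Michelangeli [13, 14]. They treat a linear equation without constraints, and prove convergence of the conjugate gradient method under conditions of quasi-analytic type. The link between such conditions and Krylov approximation comes from that work and from the classical theory of moments. We are not aware of a corresponding result for (1).

Let $G$ be the closure of $(x,y)\mapsto Ax-By$. Our assumptions, (A1) and (A2) in Section 2, require a subspace $D$ that is invariant under $G^*G$ and contains approximate subgradients of the constraints. They hold with $D=H_1\times H_2$ in the setting of [4]. Under them we prove the following.

1. Algorithm 5 converges strongly to the nearest solution of every consistent problem, from every starting point in $D$, exactly when the moment sequence $\langle (G^*G)^{n+1}u,u\rangle$ is determinate for every $u\in D$. If this condition fails, no method of Krylov type converges from every starting point, even weakly (Theorem 7).
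2. Under a growth bound $a_n$ on the norm of $G$, the averaged iterates have residual $O\big(1/\sum_{n\le k}a_n^{-1}\big)$. For Krylov methods this order is optimal, and $\sum a_n^{-1}=\infty$ is the exact threshold for guaranteed convergence (Theorem 8 and Proposition 9).
3. First-order operators with real-analytic coefficients on a torus satisfy the determinacy condition on real-analytic functions. Iteration (2) can fail for $A=d/d\theta$ with parameters satisfying (3). For $A=d^2/d\theta^2$, every Krylov method fails from a certain real-analytic starting point (Examples 10–12).

The negative results concern methods of Krylov type only. They do not apply to methods that use resolvents or a prescribed complete system of test vectors.

Section 2 states the assumptions and recalls some facts about moments. Section 3 contains the algorithm and its analysis. Section 4 gives the examples.

## 2. Preliminaries

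Put $H=H_1\times H_2$ and $J=t+r$. List the functions $c_i(x)$ and $q_j(y)$ as $h_1(z),\dots,h_J(z)$, and list their weights as $\mu_1,\dots,\mu_J$.

**(A1)** The operators $A,B$ are densely defined, and $(x,y)\mapsto Ax-By$ is closable, with closure $G$. Put $M=G^*G$. A linear subspace $D\subset\operatorname{dom}M$ with $MD\subset D$ is given.

**(A2)** Each $h_i:H\to\mathbb R$ is convex and bounded on bounded sets. Whenever $z\in D$ and $h_i(z)>0$, we can find a continuous affine function $\ell\le h_i$ whose gradient lies in $D$ and which satisfies $\ell(z)\ge h_i(z)/2$.

The solution set is the closed convex set

$$\Gamma=\{z\in\ker G:\ h_i(z)\le0,\ i=1,\dots,J\}.$$

If one of $A,B$ is closed and the other is bounded, no closure is needed, and $Gz=0$ means exactly $Ax=By$.

Boundedness of $h_i$ on bounded sets is equivalent to the boundedness of subgradients used in [4]. For bounded operators we take $D=H$ and let $\ell$ be the usual linearization. The sets $\Omega_1,\Omega_2$ of (2) can then be included among the constraints through their distance functions.

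For a nonempty closed convex set $E$, the projection satisfies $\langle u-P_Eu,z-P_Eu\rangle\le0$ for all $z\in E$. If $E$ is a finite intersection of half-spaces, then $u-P_Eu$ is a linear combination of their normals.

A positive measure on $\mathbb R$ with finite moments is *determinate* if no other positive measure on $\mathbb R$ has the same moments. All polynomials below are real. The next lemma is classical [15, 16], and part (iii) is Carleman's theorem.

**Lemma 1.** *Let $\tau$ be a positive measure on $\mathbb R$ with finite moments $m_n$.*

(i) *If $\tau$ is determinate, then $\inf\int f^2d\tau=\tau(\{0\})$, where the infimum is over polynomials with $f(0)=1$.*

(ii) *If $\tau$ is indeterminate, there is $C$ such that $f(\omega)^2\le C\int f^2d\tau$ for all polynomials $f$ and all $\omega\in[0,1]$.*

(iii) *If $\sum_{n\ge1}m_{2n}^{-1/(2n)}=\infty$, then $\tau$ is determinate.*

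The operator $M$ is self-adjoint and nonnegative. Let $\mathcal E$ be its spectral measure, and for $u\in D$ put $d\tau_u(\omega)=\omega\,d\langle\mathcal E(\omega)u,u\rangle$. Then $\tau_u$ is carried by $(0,\infty)$, its moments are $m_n(u)=\langle M^{n+1}u,u\rangle$, and

$$\|Gf(M)u\|^2=\int f^2\,d\tau_u,\qquad \|f(M)Mu\|^2=\int \omega f(\omega)^2\,d\tau_u(\omega). \tag{4}$$

**Definition 2.** A vector $u\in D$ is *determinate* if $\tau_u$ is determinate.

Put $\mathcal K_n(u)=\operatorname{span}\{Mu,\dots,M^nu\}$ and $\mathcal K(u)=\bigcup_n\mathcal K_n(u)$. These spaces are orthogonal to $\ker G$. Hence $\|G\cdot\|$ has a unique minimizer $T_nu$ on $u+\mathcal K_n(u)$. It is the $n$th conjugate gradient iterate [17], computed from $T_0u=u$ and $\chi_0=Mu$ by

$$T_{n+1}u=T_nu-\frac{\|MT_nu\|^2}{\|G\chi_n\|^2}\chi_n,\qquad \chi_{n+1}=MT_{n+1}u+\frac{\|MT_{n+1}u\|^2}{\|MT_nu\|^2}\chi_n .$$

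The sequence is stationary once $MT_nu=0$. The derivation of these formulas is algebraic, so it remains valid on $D$.

We call the problem *unconstrained* if all $h_i\equiv-1$. A method is *of Krylov type* if, on the unconstrained problem, its iterates lie in $z_0+\mathcal K(z_0)$. Examples are (2) with $\Omega=H$, its inertial variants, and its Halpern and Haugazeau variants anchored at $z_0$.

## 3. Algorithm and Its Convergence

Assumptions (A1) and (A2) are in force throughout this section. We begin by relating determinacy to the spaces $\mathcal K(u)$.

**Lemma 3.** *Let $u\in D$.*

(i) *The vector $u$ is determinate if and only if $\|GT_nu\|\to0$.*

(ii) *The vector $u$ is determinate if*

$$\sum_{n\ge1}m_n(u)^{-1/(2n)}=\infty. \tag{5}$$

(iii) *If $u$ is indeterminate and $z_0=Mu$, then $z_0+\mathcal K(z_0)$ has positive distance from $\ker G$.*

*Proof.* (i) By (4), $\|GT_nu\|^2$ decreases to $\inf\{\int f^2d\tau_u: f(0)=1\}$. Since $\tau_u(\{0\})=0$, Lemma 1(i) and (ii) show that this infimum vanishes exactly when $\tau_u$ is determinate.

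(ii) Let $\tilde\tau$ be the even measure whose image under $\omega\mapsto\omega^2$ is $\tau_u$. Its moment of order $2n$ is $m_n(u)$, so it is determinate by Lemma 1(iii). It has no atom at zero. Thus there are polynomials $f$ with $f(0)=1$ and $\int f^2d\tilde\tau$ arbitrarily small.

Write the even part of $f$ as $f_1(\omega^2)$. Even and odd parts are orthogonal in $L^2(\tilde\tau)$, so $\int f_1^2d\tau_u\le\int f^2d\tilde\tau$. Since $f_1(0)=1$, part (i) applies.

(iii) Take $C$ from Lemma 1(ii), and choose $\eta\in(0,1]$ with $C\tau_u([0,\eta])\le1/2$. Splitting the integral at $\eta$ gives

$$\int f^2d\tau_u\le\frac12\int f^2d\tau_u+\frac1\eta\int\omega f^2d\tau_u .$$

If $f(0)=1$, it follows from (4) that

$$1\le C\int f^2d\tau_u\le\frac{2C}{\eta}\|f(M)z_0\|^2.$$

The vector $f(M)z_0$ belongs to $MD$ and is orthogonal to $\ker G$. Its distance from $\ker G$ is therefore at least $\sqrt{\eta/(2C)}$. ∎

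The next lemma turns a conjugate gradient iterate into a separating half-space. It is a form of the monotonicity properties found in [17].

**Lemma 4.** *Let $u\in D$ and $v=T_nu$. Then $\langle u-v,v\rangle\ge0$. Consequently, every $z$ with $\langle u-v,z\rangle\le0$ satisfies $\|u-v\|\le\|u-z\|$.*

*Proof.* Let $P_j$ be the orthogonal projection onto $\mathcal K_j(u)$, with $P_0=0$, and put $u^j=u-P_ju$. For all $i,j$,

$$\langle u-u^i,u^j\rangle=\|P_iu\|^2-\|P_{\min\{i,j\}}u\|^2\ge0 .$$

For the first claim it is thus enough to show that $v$ is a convex combination of $u^0,\dots,u^n$.

If $Gu^j=0$ for some $j\le n$, then $v=u^j$ by uniqueness. Otherwise, for $i<j$ we have $Mu^i\in\mathcal K_j(u)$, and so $\langle Gu^i,Gu^j\rangle=\langle Mu^i,u^j\rangle=0$. The vectors $Gu^0,\dots,Gu^n$ are then nonzero and orthogonal. Hence $u^0,\dots,u^n$ are affinely independent, and their affine hull is $u+\mathcal K_n(u)$. The minimizer of $\|G\cdot\|$ on this hull has positive coefficients, proportional to $\|Gu^j\|^{-2}$.

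For the second claim, note that $\|u-v\|^2\le\langle u-v,u\rangle\le\langle u-v,u-z\rangle$. ∎

The algorithm projects the starting point onto six half-spaces. The first two are of Haugazeau type [8], and the third combines the relaxed constraints. The next two produce the rate. They use an average whose weights adapt minimal residual smoothing [18], in the spirit of [11, 12]. The last half-space comes from an auxiliary conjugate gradient run, which advances by one step per iteration.

**Algorithm 5.** Choose $z_0\in D$. Set $w_0=z_0$, $\Pi_0=0$, $s=1$ and $k_1=0$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* If $h_i(z_k)>0$, let $S_{i,k}=\{\ell\le0\}$, with $\ell$ given by (A2) at $z_k$. Otherwise let $S_{i,k}=H$. Put

$$g_k=\sum_i\mu_i(z_k-P_{S_{i,k}}z_k),\qquad \rho_k=\Big(\sum_i\mu_i\,d(z_k,S_{i,k})^2\Big)^{1/2} .$$

Stop if $Gz_k=0$ and $\rho_k=0$.

*Step 2.* If $k\ge1$, compute, with the convention $0/0=0$,

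$$L_k=\max\Big\{1,\frac{\|Gz_k\|}{\|z_k-z_{k-1}\|}\Big\},\qquad \pi_k=\frac1{\|Gz_k\|^2+L_k\rho_k^2},$$

$$\Pi_k=\Pi_{k-1}+\pi_k,\qquad w_k=\frac{\Pi_{k-1}w_{k-1}+\pi_kz_k}{\Pi_k}.$$

*Step 3.* Put $u_k=z_{k_s}$ and $v_k=T_{k-k_s+1}u_k$. Set $z_{k+1}=P_{E_k}z_0$, where $E_k$ is the set of $z\in H$ satisfying

$$\langle z_0-z_k,z-z_k\rangle\le0,\qquad \langle z_0-u_k,z-u_k\rangle\le0, \tag{6}$$

$$\langle g_k,z-z_k\rangle+\rho_k^2\le0, \tag{7}$$

$$\langle Mz_k,z\rangle\le0,\qquad \langle Mw_k,z\rangle\le0,\qquad \langle u_k-v_k,z\rangle\le0. \tag{8}$$

*Step 4.* If $\|Gv_k\|\le1/s$, record $\bar v_s=v_k$, set $k_{s+1}=k+1$, and increase $s$ by one.

Each iteration uses a fixed number of applications of $G$ and $G^*$ and stores a fixed number of vectors. The projection in Step 3 is a quadratic program with six dual variables. If the algorithm stops at $k$, we set $z_j=w_j=z_k$ for all $j\ge k$.

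When $\Gamma\ne\varnothing$, we write

$$z^*=P_\Gamma z_0,\qquad R=\|z^*-z_0\|,\qquad R_k=\|z_k-z_0\|,$$

$$C_0=2\max_i\ \mu_i^{-1/2}\sup_{\|z-z_0\|\le R+1}\max\{h_i(z),0\}.$$

**Lemma 6.** *Suppose that $\Gamma\ne\varnothing$. Then Algorithm 5 is well defined, all its points lie in $D$, and $\Gamma\subset E_k$. If it stops, it stops at $z^*$. Moreover, $R_k\le R_{k+1}\le R$, and*

$$\|z_k-z^*\|^2\le R^2-R_k^2,\qquad \sum_k\|z_{k+1}-z_k\|^2\le R^2, \tag{9}$$

$$\rho_k\le\|z_{k+1}-z_k\|,\qquad h_i(z_k)\le C_0\rho_k . \tag{10}$$

*Proof.* We argue by induction on $k$. For $k\ge1$, the first inequality of (8) at the preceding iteration gives $\langle Gz_{k-1},Gz_k\rangle\le0$. Hence

$$\|Gz_k\|\le\|G(z_k-z_{k-1})\|. \tag{11}$$

In particular, $z_k=z_{k-1}$ implies $Gz_k=0$, so $L_k$ is finite. The stopping test ensures that $\pi_k$ is finite.

Let $z\in\Gamma$. Each of $z_k$ and $u_k$ is either $z_0$ or the projection of $z_0$ onto an earlier set $E_j\supset\Gamma$. This gives (6). Since $z\in S_{i,k}$, we have

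$$\langle z_k-P_{S_{i,k}}z_k,z-z_k\rangle\le-d(z_k,S_{i,k})^2,$$

and summing with the weights $\mu_i$ gives (7). The normals in (8) lie in $MD$, so (8) holds with equality. Thus $\Gamma\subset E_k$. All six normals lie in $D$, and therefore $z_{k+1}\in D$.

Since $z^*\in E_k$, we have $R_{k+1}\le R$. The first inequality of (6) gives $\|z-z_k\|^2\le\|z-z_0\|^2-R_k^2$ on $E_k$. Taking $z=z^*$ and $z=z_{k+1}$ proves (9) and the monotonicity of $R_k$.

Convexity of the squared norm gives $\|g_k\|\le\rho_k$. Together with (7) at $z=z_{k+1}$, this proves the first part of (10).

For the second part, suppose that $h_i(z_k)>0$, and let $\xi$ be the gradient of the chosen minorant $\ell$. Since $\ell(z^*)\le0<\ell(z_k)$, we have $\xi\ne0$ and

$$\|\xi\|\le\ell(z_k+\xi/\|\xi\|)\le h_i(z_k+\xi/\|\xi\|)\le\tfrac12C_0\mu_i^{1/2}.$$

Therefore $h_i(z_k)\le2\ell(z_k)=2\|\xi\|\,d(z_k,S_{i,k})\le C_0\rho_k$.

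If the algorithm stops at $k$, then $z_k\in\Gamma$ and $R_k\le R$, so $z_k=z^*$. ∎

We can now state the main result.

**Theorem 7.** *Let $G$ and $D$ satisfy (A1). The following statements are equivalent.*

(a) *Every $u\in D$ is determinate.*

(b) *For all constraints satisfying (A2) with $\Gamma\ne\varnothing$, and all $z_0\in D$, the sequence $z_k$ of Algorithm 5 converges strongly to $P_\Gamma z_0$.*

(c) *For every $z_0\in D$, some sequence in $z_0+\mathcal K(z_0)$ has a weak cluster point in $\ker G$.*

*If these statements hold and the algorithm in (b) does not stop, then also $\bar v_s\to P_\Gamma z_0$ and $G\bar v_s\to0$. They hold whenever every $u\in D$ satisfies (5), and in particular when $A$ and $B$ are bounded.*

*Proof.* (a)⇒(b). By Lemma 6 we may assume that the algorithm does not stop. Each $z_{k_s}$ lies in $D$ and is determinate. By Lemma 3(i), the run started at $z_{k_s}$ passes the test in Step 4 after finitely many iterations. Thus $k_s$ and $\bar v_s$ are defined for all $s$.

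Consider the iteration $k=k_{s+1}-1$. Lemma 4 with the last inequality of (8), followed by the second inequality of (6), gives

$$\|z_{k_s}-\bar v_s\|^2\le\|z_{k_s}-z_{k_{s+1}}\|^2\le R_{k_{s+1}}^2-R_{k_s}^2 .$$

The right side tends to zero, because $R_k$ increases to a limit $R_\infty\le R$.

Let $\bar z$ be a weak cluster point of the bounded sequence $(z_{k_s})$. It is also a weak cluster point of $(\bar v_s)$, and $\|G\bar v_s\|\le1/s$. The graph of $G$ is a closed subspace, hence weakly closed, so $\bar z\in\ker G$. By (9), (10) and weak lower semicontinuity, $h_i(\bar z)\le0$ for every $i$.

Thus $\bar z\in\Gamma$, and $R\le\|\bar z-z_0\|\le R_\infty$. Now (9) gives $z_k\to z^*$, and consequently $\bar v_s\to z^*$.

(b)⇒(c). In the unconstrained problem, $\Gamma=\ker G$ and $g_k=0$. By induction, all normals of $E_k$ lie in $\mathcal K_{k+1}(z_0)$, and

$$z_k,w_k\in z_0+\mathcal K_k(z_0). \tag{12}$$

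The iterates therefore provide the required sequence.

(c)⇒(a). Suppose that $u$ is indeterminate, and take $z_0=Mu$. By Lemma 3(iii), the closure of $z_0+\mathcal K(z_0)$ does not meet $\ker G$. This closure is weakly closed, which contradicts (c).

The last assertion follows from Lemma 3(ii), since $m_n(u)\le\|G\|^{2n+2}\|u\|^2$ for bounded $G$. ∎

Theorem 7 places no limit on how fast the constraints introduce high frequencies. To obtain a rate, we impose a growth condition.

**(A3)** There are subspaces $V_0\subset V_1\subset\dots\subset D$ and numbers $1\le a_1\le a_2\le\cdots$ such that:

- $z_0\in V_0$ and $MV_n\subset V_{n+1}$;
- the minorants chosen in (A2) at points of $V_n$ have gradients in $V_{n+1}$;
- $\|Gu\|\le a_n\|u\|$ for all $u\in V_n$ and $n\ge1$.

Put $\Sigma_k=\sum_{n=1}^k1/a_n$.

**Theorem 8.** *Suppose that (A1)–(A3) hold and $\Gamma\ne\varnothing$. Then, for all $k\ge1$ and all $i$,*

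$$\|Gw_k\|\le\frac{\sqrt2\,R}{\Sigma_k},\qquad h_i(w_k)\le\frac{\sqrt2\,C_0R}{\sqrt{\Sigma_k}}. \tag{13}$$

*If $\sum_n1/a_n=\infty$, then $z_k$ and $w_k$ converge strongly to $P_\Gamma z_0$.*

*Proof.* The claims are clear once the algorithm has stopped, so assume that it has not stopped by iteration $k$.

We first check by induction that $z_j\in V_j$. At iteration $j$, the point $v_j$ is obtained from $z_{k_s}\in V_{k_s}$ by a polynomial in $M$ of degree at most $j-k_s+1$. So $v_j\in V_{j+1}$. All normals of $E_j$ then lie in $V_{j+1}$, and so does $z_{j+1}$.

It now follows from (11) that $L_j\le a_j$. Hence

$$\Lambda_k:=\sum_{j=1}^k\frac1{L_j}\ge\Sigma_k .$$

The definitions in Step 2 give $(\pi_jL_j^2)^{-1}\le\|z_j-z_{j-1}\|^2+\rho_j^2$. By the Cauchy–Schwarz inequality, (9) and (10),

$$\Lambda_k^2\le\Pi_k\sum_{j=1}^k\frac1{\pi_jL_j^2}\le2R^2\,\Pi_k . \tag{14}$$

The second inequality of (8) gives $\langle Gw_{j-1},Gz_j\rangle\le0$. Since $\pi_j\|Gz_j\|^2\le1$, we obtain

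$$\Pi_j^2\|Gw_j\|^2\le\Pi_{j-1}^2\|Gw_{j-1}\|^2+\pi_j .$$

Summing yields $\|Gw_k\|^2\le1/\Pi_k$. With (14), this proves the first bound in (13).

For the second bound we use convexity, (10), the inequality $\pi_j\rho_j^2\le1/L_j$, and (14):

$$h_i(w_k)\le\frac{C_0}{\Pi_k}\sum_{j=1}^k\pi_j\rho_j\le C_0\Big(\frac1{\Pi_k}\sum_{j=1}^k\pi_j\rho_j^2\Big)^{1/2}\le C_0\Big(\frac{\Lambda_k}{\Pi_k}\Big)^{1/2}\le\frac{\sqrt2\,C_0R}{\sqrt{\Lambda_k}} .$$

Finally, suppose that $\Sigma_k\to\infty$. By (13), every weak cluster point of $(w_k)$ lies in $\Gamma$. Since $\|w_k-z_0\|\le R_k\le R$, the only such point is $z^*$, and $\|w_k-z_0\|\to R$. Hence $w_k\to z^*$ strongly. Also $R_k\to R$, so $z_k\to z^*$ by (9). ∎

For bounded operators we may take $V_n=H$ and $a_n=\max\{1,\|G\|\}$. Then (13) gives the familiar orders $1/k$ and $1/\sqrt k$.

We next show that the dependence of the residual bound on $(a_n)$ cannot be improved. The construction is a weighted version of the chain examples used for bounded linear equations [19]. Its infinite version is an indeterminate Jacobi matrix of the classical kind [15].

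**Proposition 9.** *Let $1\le a_1\le a_2\le\cdots$.*

(i) *For each $k\ge1$ there is an unconstrained problem satisfying (A1)–(A3), with $R>0$, such that $\|Gz\|\ge R/(4\Sigma_k)$ for all $z\in z_0+\mathcal K_k(z_0)$.*

(ii) *If $\sum_n1/a_n<\infty$, there is an unconstrained problem satisfying (A1)–(A3) for which $z_0+\mathcal K(z_0)$ has positive distance from $\Gamma$.*

*Proof.* Take $H_2=\mathbb R$, $B=0$ and $y_0=0$, and suppress the variable $y$. Let $(b_j)$ be a positive nondecreasing sequence, indexed by $\{0,\dots,k\}$ or by $\{0,1,\dots\}$, with $\sum_j1/b_j<\infty$. Let $H_1=H_3$ be the corresponding space $\ell^2$, with unit vectors $e_j$. Define

$$(Ax)_j=\tfrac12\sqrt{b_j}\,\big(\sqrt{b_j}\,x_j-\sqrt{b_{j-1}}\,x_{j-1}\big),$$

omitting the second term for $j=0$. On its maximal domain, $A$ is closed, densely defined and injective. Each $e_j$ lies in $\operatorname{dom}A^*$, and $A^*e_j\in\operatorname{span}\{e_0,\dots,e_j\}$.

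Put $\psi=(b_j^{-1/2})_j$ and $U_n=\operatorname{span}\{\psi,e_0,\dots,e_{n-1}\}$, and let $D=\bigcup_nU_n$. Since $A\psi=\frac12\sqrt{b_0}\,e_0$, the operator $A$ maps $U_n$ into $\operatorname{span}\{e_0,\dots,e_n\}$. In rows $0,\dots,n$, the entries on both diagonals of $A$ are at most $b_n/2$ in absolute value. Therefore

$$MU_n\subset U_{n+1},\qquad \|Au\|\le b_n\|u\|\ \ (u\in U_n),\qquad \mathcal K_n(\psi)\subset\operatorname{span}\{e_0,\dots,e_{n-1}\}.$$

In the finite case, $U_n$ is understood to be the whole space for $n\ge k$.

Let $n$ belong to the index set, and let $x\in\psi+\mathcal K_n(\psi)$. Telescoping gives

$$\sum_{j=0}^n2b_j^{-1/2}(Ax)_j=\sqrt{b_n}\,x_n=1 .$$

By the Cauchy–Schwarz inequality,

$$\|Ax\|\ge\frac1{2\|\psi\|}. \tag{15}$$

For (i), take $b_0=a_1$ and $b_j=a_j$ for $1\le j\le k$, with $z_0=\psi$ and $V_n=U_n$. Then $R^2=\|\psi\|^2=1/a_1+\Sigma_k\le2\Sigma_k$. So (15) gives $\|Ax\|\ge R/(2R^2)\ge R/(4\Sigma_k)$.

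For (ii), take $b_0=b_1=a_1$ and $b_{j+1}=a_j$ for $j\ge1$. By (15) and Lemma 3(i), $\psi$ is indeterminate. The choices $z_0=M\psi$ and $V_n=U_{n+1}$ satisfy (A3), and Lemma 3(iii) gives the claim. ∎

By (12), the set in part (i) contains $w_k$. The first bound in (13) is thus optimal in this class up to the factor $4\sqrt2$.

## 4. Examples

The examples in this section are worked out exactly, and no numerical experiments are reported. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Example 10 (first-order operators).** Let $H_1,H_2,H_3$ be $L^2$ spaces of vector-valued functions on $\mathbb T^d$. Let $A,B$ be differential operators of order at most one with real-analytic coefficients, defined on smooth functions. Let $D$ consist of the real-analytic pairs $(x,y)$.

The adjoint acts on smooth functions as the formal adjoint, so (A1) holds. By Friedrichs' theorem that the weak and strong extensions of such operators coincide [20], $Gz=0$ means that $Ax=By$ in the sense of distributions.

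To verify (5), fix $u\in D$. The function $u$ and the coefficients of $G$ and $G^*$ have bounded holomorphic extensions to a common complex strip of some width $\delta\le1$. By Cauchy's estimate, applying $G$ or $G^*$ and narrowing the strip by $\delta/(n+1)$ multiplies the supremum norm by at most $C(n+1)$, with $C$ independent of $n$. The moment $m_n(u)$ is the squared norm of the result of $n+1$ alternating applications of $G$ and $G^*$ to $u$. Hence

$$m_n(u)\le C_u\,\big(C(n+1)\big)^{2n+2}.$$

The terms in (5) are therefore at least a constant multiple of $1/n$, and every $u\in D$ is determinate.

Next let $c$ be convex, bounded on bounded sets, and invariant under translations of $\mathbb T^d$. The Fejér mean $F_n$ is an average of translations, so $c(F_nx')\le c(x')$ for all $x'$. For any $x$ and any $\xi\in\partial c(x)$, the function

$$\ell_n(x')=c(x)+\langle\xi,F_nx'-x\rangle$$

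is therefore an affine minorant of $c$. Its gradient $F_n\xi$ is a trigonometric polynomial, and $\ell_n(x)\to c(x)$. So (A2) holds for $c$ and for every shift $c(\cdot-f)$ with $f\in L^2$. The same argument applies to functions of $y$. This covers, for instance, the constraints

$$\|x-f\|_{L^2}\le\varepsilon,\qquad x\ge f\ \text{a.e.},\qquad \|y\|_{L^1}\le\varepsilon,\qquad |y|\le1\ \text{a.e.},$$

where the pointwise constraints are represented by their distance functions.

Theorem 7 applies to every consistent problem of this kind, from any real-analytic starting point. For $A=\nabla$ and $B=I$, the first components of $\bar v_s$ converge in the Sobolev space $H^1$.

In the remaining two examples the problem is unconstrained, with $H_1=H_3=L^2(\mathbb T)$, $H_2=\mathbb R$, $B=0$ and $y_0=0$. We again suppress $y$. In both, the solutions are the constant functions.

**Example 11 (iteration (2) can fail).** Let $A=d/d\theta$ and $\Omega=H$. We construct a real-analytic $x_0$ and parameters satisfying (3) for which no weak cluster point of (2) is a solution.

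Let $\varphi_j$ be the normalized function $\cos(2^j\theta)$, $j\ge0$, so that $M\varphi_j=4^j\varphi_j$. Divide the indices $k\ge0$ into consecutive phases $m=1,2,\dots$ of lengths $3^m$, and put $\delta_k=2\cdot4^{-m}$ in phase $m$. Since $\sum_k\delta_k<\infty$, the product $b=\prod_k(1-\delta_k)$ is positive. Put $\eta=b/3$, and consider

$$x_{k+1}=x_k-\delta_kMx_k,\qquad x_k=\sum_{j\ge0}\xi_{j,k}\varphi_j,\qquad W_{j,k}=4^j\xi_{j,k}^2 .$$

A step in phase $m$ multiplies the $j$th coefficient by $1-2\cdot4^{j-m}$. For $j>m$ this factor has absolute value at least $4^{j-m}$.

Choose $\xi_{0,0}=1$. For $j\ge1$, choose $\xi_{j,0}$ so that $W_{j,k}=\eta^2$ at the start of phase $j$. Then $|\xi_{j,0}|\le4^{-3^{j-1}}$ for $j\ge2$, so $x_0$ extends to an entire function.

For $k$ in phase $m$, the multipliers give the following bounds.

- $b^2\le W_{0,k}\le1$ and $W_{m,k}=\eta^2$.
- $W_{j,k}\le\eta^2\,16^{m-j}$ for $j>m$.
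- $W_{j,k}\le\eta^2$ for $1\le j<m$.
- $W_{j,k}\le\eta^2\,4^{-j}$ for $1\le j\le m-2$, because each step of phase $j+1$ halves the $j$th coefficient.

It follows that $\sum_jW_{j,k}\le1+3\eta^2\le2$, and that

$$\kappa_k:=\frac{\delta_k\|Mx_k\|^2}{2\|Ax_k\|^2}=\frac{\sum_j4^{j-m}W_{j,k}}{\sum_jW_{j,k}}\quad\text{satisfies}\quad\frac{\eta^2}2\le\kappa_k\le\frac14+\frac{5\eta^2}{3b^2}<\frac12 .$$

Set $\gamma_k=1/(k+4)$ and $\sigma_k=\kappa_k/(1-\gamma_k)\in[\eta^2/2,\,2/3]$. These parameters satisfy (3) and give $(1-\gamma_k)\lambda_k=\delta_k$. So $(x_k)$ is exactly the sequence generated by (2).

Since $\langle x_k,\varphi_0\rangle\ge b$ for all $k$, no weak cluster point is constant. By Example 10, Algorithm 5 converges strongly from the same starting point.

**Example 12 (order one cannot be replaced by order two).** Let $A=d^2/d\theta^2$, and take the real-analytic starting point $x_0=\sum_{n\ge1}e^{-n}\cos n\theta$.

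We use a classical residue computation. For a polynomial $f$, integrate

$$\frac{\zeta f(\zeta^4)}{\sin(\pi\zeta)\sinh(\pi\zeta)}$$

around the square with vertices $(N+\frac12)(\pm1\pm i)$. On this contour the denominator has modulus at least $\sinh(\pi(N+\frac12))$, so the integrals tend to zero as $N\to\infty$. The residue at zero is $f(0)/\pi^2$. The residue at each of $\pm n$ and $\pm in$ is $(-1)^nnf(n^4)/(\pi\sinh\pi n)$. Hence

$$f(0)=4\pi\sum_{n\ge1}\frac{(-1)^{n+1}n\,f(n^4)}{\sinh\pi n}.$$

We have $\|f(M)x_0\|^2=\pi\sum_ne^{-2n}f(n^4)^2$ and $\sum_n(ne^n/\sinh\pi n)^2<\infty$. The Cauchy–Schwarz inequality therefore gives $|f(0)|\le C\|f(M)x_0\|$, with $C$ independent of $f$.

Each $f(M)x_0$ is orthogonal to the constants. So $x_0+\mathcal K(x_0)$ has positive distance from the solution set, and no method of Krylov type converges to a solution from $x_0$, even weakly.
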